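# On Exact Ranking under Correlated Noise: The Sample Complexity of Pairs versus Triples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exact ranking of $n$ items from adaptively chosen noisy comparisons when the noise terms of different items are correlated, as in the nested logit and probit models. Let $c_1\ge\dots\ge c_{n-1}$ be the inverse squared gaps of the adjacent pairs. Under the multinomial logit model, the sample complexity is known to be $\sum_k c_k$ up to logarithmic factors, and lists longer than two do not reduce it. Under correlation both facts fail. Up to logarithmic factors, we show that (i) with pairwise comparisons, the minimax sample complexity is $\sum_k\min_{j\le k} j\,c_j$ for every profile of gaps at most $1/4$, both in these two models and under moderate stochastic transitivity; (ii) with comparisons of three items, $\sum_k\min_{j\le k}(j+c_j)$ comparisons suffice; and (iii) when the gaps are small, triples are as good as lists of any length, and they can save a factor of $n$ over pairs. The algorithms need no knowledge of the gaps, the nests, or the covariance.

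## 1 Introduction

### 1.1 Background and motivation

In active exact ranking, a learner repeatedly chooses a list of items and observes a noisy winner, until it can output the full ranking with a prescribed confidence. Ren, Liu and Shroff [16] studied this problem with unknown and unequal noise levels. Their lower bound depends on the gaps between adjacent items, and their algorithm attains it under strong stochastic transitivity (SST) and mild side conditions. They also proved that listwise comparisons give no advantage under the multinomial logit (MNL) model, and left more general models open.

Neither SST nor the MNL model accounts for similarity between items. Two nearly identical hotel rooms with slightly different prices are easy to order, because a customer's tastes affect both in the same way. A room in another hotel may be further away in the ranking and still be much harder to compare with either. The standard models of this effect, nested logit and probit, let the noise terms of the items be correlated.

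Correlation defeats binary search, since an item can be easy to compare with its neighbors and nearly tied with the pivots that lead to them. We ask how much this costs, and whether longer lists remove the cost. We find that the cost can be a factor of nearly $n$, and that for small gaps a third item in the list removes it.

### 1.2 Models and problem statement

There are $n\ge2$ items. A comparison of a list $A$ returns $i\in A$ with probability $p_{i,A}$, and we write $p_{i,j}$ for $p_{i,\{i,j\}}$.

*Assumptions.* **A1)** Different comparisons are independent. **A2)** There is a true ranking $\succ$ such that $i\succ j$ if and only if $p_{i,j}>1/2$. For pairs, these are the assumptions of [16]. Unlike [16], we do not require the best item of a longer list to be its most probable winner, because correlated models violate this.

The *gap* of a pair is $\Delta_{i,j}=|p_{i,j}-1/2|$, and its *cost* is $c(i,j)=\Delta_{i,j}^{-2}$. Give the pairs that are adjacent in the true ranking the *indices* $1,\dots,n-1$, so that their costs satisfy $c_1\ge\dots\ge c_{n-1}$. This sequence is the *profile*. Put $g_k=c_k^{-1/2}$ and

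$$\phi_k=\min_{j\le k}j\,c_j,\qquad \psi_k=\min_{j\le k}(j+c_j),$$

$$H=\sum_k c_k,\qquad H_\times=\sum_k\phi_k,\qquad H_+=\sum_k\psi_k .$$

Then $H\le H_\times\le nc_1\le nH$ and $H\le H_+\le\min\{2H_\times,\,H+n^2\}$.

SST requires $p_{i,k}\ge\max\{p_{i,j},p_{j,k}\}$ whenever $i\succ j\succ k$. *Moderate stochastic transitivity* (MST) requires only $p_{i,k}\ge\min\{p_{i,j},p_{j,k}\}$, that is,

$$c(i,k)\le\max\{c(i,j),c(j,k)\}. \tag{1}$$

**Definition 1 (Correlated models).** Each item has a utility $u_i$, and these are distinct. A comparison draws a fresh noise vector $\xi$ and returns the listed item that maximizes $U_i=u_i+\xi_i$. For all $i\ne j$ there is a scale $d_{i,j}>0$ such that $(\xi_i-\xi_j)/d_{i,j}$ has distribution function $F$. Here $F$ is either standard normal for all pairs or standard logistic for all pairs.

The two main families are as follows.

- *Probit.* The vector $\xi$ is a centered Gaussian with any covariance for which all $d_{i,j}>0$.
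- *Nested logit* [15]. The items are the leaves of a rooted tree. Each internal node $v$ has a parameter $\lambda_v>0$ that is no larger than its parent's. Given a list, set $V_i=u_i$ at its leaves and $V_v=\lambda_v\log\sum_w e^{V_w/\lambda_v}$, where $w$ ranges over the children whose subtrees meet the list. The winner is reached by descending from the root, moving from $v$ to $w$ with probability proportional to $e^{V_w/\lambda_v}$. Here $F$ is logistic and $d_{i,j}$ is the parameter of the lowest common ancestor. A tree with one internal node gives the MNL model.

Correlated models satisfy MST [11, 12]. Indeed, $d$ is a multiple of an $L^2$ distance, so for $i\succ j\succ k$,

$$\frac{u_i-u_k}{d_{i,k}}\ge\frac{(u_i-u_j)+(u_j-u_k)}{d_{i,j}+d_{j,k}}\ge\min\Big\{\frac{u_i-u_j}{d_{i,j}},\frac{u_j-u_k}{d_{j,k}}\Big\}.$$

**Problem (Exact ranking).** Let $\delta\in(0,1/4]$. An algorithm is *$\delta$-correct* on a class if, on each instance of the class, it stops and returns the true ranking with probability at least $1-\delta$. We seek such an algorithm with a small expected number of comparisons.

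Logarithms are natural. We write $\Lambda=\log n+\log\log c_1$. A tilde, as in $\tilde O$ or $\tilde\Theta$, hides fixed powers of $\Lambda$.

### 1.3 Main results

First, we determine the pairwise sample complexity profile by profile. For constant $\delta$ and adjacent gaps at most $1/4$, it is $\tilde\Theta(H_\times)$ under MST, under nested logit, and under probit (Theorems 1, 2 and 8).

Second, we give an algorithm that uses lists of at most three items and ranks every correlated model with $\tilde O(H_+)$ comparisons (Theorem 8). Thus the product $j\,c_j$ becomes the sum $j+c_j$.

Third, lists of any length need $\Omega(H\log(1/\delta))$ comparisons (Theorem 3). Triples are therefore optimal up to logarithmic factors whenever $H\ge n^2$. On one such profile, pairs need $\Omega(n^3/\log n)$ comparisons, while $O(n^2\log^4 n)$ suffice with triples (Corollary 9).

## 2 Related works

Feige et al. [8] showed that noisy sorting takes $\Theta(n\Delta^{-2}\log(n/\delta))$ comparisons when all gaps are at least a known $\Delta$. Gu and Xu [10] found the leading constant for uniform noise. For unknown gaps, the IIR algorithm of [16] uses $\tilde O(\sum_i\max_j c(i,j))$ comparisons. This is $\tilde O(H)$ under SST, but the sum can equal $nc_1$ under MST. Probe-Rank, due to Lou et al. [14], uses $\tilde O(nH)$ comparisons under A1 and A2 alone. To our knowledge, the best earlier guarantee in terms of the profile under MST was therefore $\tilde O(nc_1)$. Our bound $H_\times$ is never larger, and it can be smaller by a factor of order $n$. MST has also been studied for approximate maximum selection [7] and for estimating the comparison matrix [20].

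A second line of work concerns listwise feedback. When a comparison returns the best listed item with probability above $1/2$, lists of length $m$ can save a factor of up to $\log m$ in full ranking [17]. Random utility models with a common noise law are treated in [1, 18]. The closest earlier separation is due to Ghoshal and Saha [9]. They showed that lists beat pairs for approximate best-item selection when the items form a few blocks with shared noise. In contrast, we recover the exact full ranking and allow any covariance or tree.

It is classical that similar items take winning probability mainly from each other [5, 21]. This effect has been used to recover nested logit trees [2] and to identify probit covariances from triples [3]. We use the same effect, but we do not estimate the model.

Our algorithms build on the insertion scheme of [16], which makes repeated attempts at increasing precision. Searching separately in several chains is an idea from poset sorting [4, 6]. We analyze the random insertion order by backwards analysis [19].

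## 3 Lower bound analysis

Each bound in this section concerns the largest expected number of comparisons over the instances of a class with a given profile. The algorithm may know the class and the profile, and it only has to be $\delta$-correct on those instances. Full proofs of all results are in the supplementary material.

### 3.1 Generic lower bound for pairwise ranking

**Theorem 1 (Pairwise lower bound).** For every profile with $c_{n-1}\ge16$, pairwise ranking under MST needs

$$\Omega\Big(\max_k\frac{k\phi_k}{\log(2k)}+H\log\frac1\delta\Big) \tag{2}$$

comparisons. In particular, it needs $\Omega(H_\times/\log^2 n)$ comparisons.

*Proof sketch.* About $k/2$ of the hardest adjacent pairs divide the ranking into groups, which we arrange as the leaves of a balanced binary tree. Further items are hidden in random groups. A fixed opponent lies in the same one of $j$ subtrees as a hidden item with probability $1/j$. That level of the tree therefore supplies about $1/(jc_j)$ units of information per comparison, and no level supplies much more than $1/\phi_k$. ∎

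### 3.2 Model-specific lower bound

Knowing that the instance comes from a parametric family does not help.

**Theorem 2 (Nested logit and probit).** The bound (2) also holds for the class of nested logit models and for the class of probit models.

*Proof sketch.* The hard instances are limits of instances of either family in which the noise scales are widely separated. ∎

### 3.3 Discussions on listwise ranking

**Theorem 3 (Listwise lower bounds).**

(a) For every profile with $c_{n-1}\ge16$, in either family, ranking with lists of any length needs $\Omega(H\log(1/\delta))$ comparisons.

(b) For $n=b^4$ with an integer $b\ge4$, there is a profile with $H=\Theta(n)$ and $H_+=\Theta(n^{5/4})$ on which ranking nested logit models with lists of at most three items needs $\Omega(n^{5/4})$ comparisons.

**Remark.** For the MNL model, a bound as in (a) is due to [16]. Part (b) shows that $H_+$ cannot be replaced by $H$ in our upper bound for triples.

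## 4 Algorithms and upper bounds

The algorithms insert the items in random order into a sorted list $S$. Each consecutive pair of $S$ carries a *label* that estimates its cost. Cutting $S$ at its largest labels gives *pieces*, and by (1) all comparisons within a piece are easy. Binary search then works in the piece where the new item belongs, so the task is to find that piece. With pairs we try every piece. With triples we first discard all but a constant number of them.

The subroutines share an integer parameter $L\ge\log n$. To *estimate* a winning probability to accuracy $\epsilon$ means to take its frequency in $\lceil L/\epsilon^2\rceil$ fresh comparisons. By Hoeffding's inequality, the error exceeds $\epsilon$ with probability at most $2e^{-2L}$.

> **Subroutine 1: Duel$(x,y,C)$**
>
> 1. For $\epsilon=1/2,1/4,\dots$, as long as $\epsilon^{-2}\le36C$: estimate $p_{x,y}$ to accuracy $\epsilon$. If the estimate is at least $2\epsilon$ away from $1/2$, return the empirical winner and the label $\epsilon^{-2}$.
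> 2. Return *unsure*.

**Lemma 4 (Performance of Duel).** Duel uses $O(CL)$ comparisons. If its estimates are accurate, then it uses $O(c(x,y)L)$ comparisons, any winner it returns is correct, its label lies in $[c(x,y),36c(x,y)]$, and it returns *unsure* only if $c(x,y)>C$.

We also use the noisy binary search of [8] (see also Attempting-Insertion in [16]). Given a sorted list $P$ and $C\ge1$, Search$(x,P,C)$ always stops within $O(CL)$ comparisons. If $c(x,y)\le C$ for all $y\in P$, it returns the correct slot of $x$ in $P$ with probability at least $1-e^{-L}$.

> **Subroutine 2: Try$(x,P,C)$**, for a piece $P$ of $S$
>
> 1. Run Search$(x,P,C)$ and regard its answer as a slot of $S$.
> 2. Run Duel$(x,y,C)$ for the one or two items $y\in S$ that border this slot.
> 3. If the duels confirm the slot, insert $x$ there and store their labels.

A *fault* is an inaccurate estimate, or a failure of Search when its condition holds. The list $S$ is *valid* if it is correctly sorted and each label is between $1$ and $36$ times the cost of its pair. By Lemma 4, Try keeps the list valid unless a fault occurs.

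The *neighbors* of $x$ are the one or two items of $S$ that border its true slot. Let $k(x,S)$ be the least index of an adjacent pair of the full ranking that lies between $x$ and one of its neighbors.

> **Subroutine 3: Piecewise-Insertion$(x,S)$ (PI)**
>
> Let $\hat c_1\ge\dots\ge\hat c_{|S|-1}$ be the labels, and set $\hat c_{|S|}=1$. For $B=1,2,4,\dots$, until $x$ is inserted, make the following *pass*.
>
> 1. Find the least $j\le|S|$ with $j\hat c_j\le B$. If there is none, end the pass.
> 2. Cut $S$ at its $j-1$ largest labels.
> 3. Run Try$(x,P,B/j)$ on the pieces $P$ in turn.

**Lemma 5 (Performance of PI).** A pass uses $O(BL)$ comparisons. Under MST, if $S$ is valid and $B\ge36\phi_{k(x,S)}$, then a pass without faults inserts $x$.

PI learns nothing from a near-tie. The next lemma makes near-ties useful. If $x$ is nearly tied with $y$ but is clearly separated from an item $z$ ranked between them, then $z$ behaves like a copy of $x$ in contests with $y$. Fix $\eta=10^{-6}$.

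**Lemma 6 (Near-ties reveal similarity).** In a correlated model, suppose that $z$ is ranked between $x$ and $y$ and that $\Delta_{x,y}\le\eta\Delta_{x,z}$. Then $U_y$ lies between $U_x$ and $U_z$ with probability at most $0.01$.

In this situation $y$ still wins the triple $\{x,y,z\}$ about half of the time. Testing this takes $O(L)$ comparisons, however small the gaps are. Below, the *ends* of a piece are its first and last items.

> **Subroutine 4: Triple-Insertion$(x,S)$ (TI)**
>
> For $B=1,2,4,\dots$, until $x$ is inserted, make the following pass.
>
> 1. Cut $S$ at every label larger than $B$. If there are more than $B$ pieces, end the pass. Otherwise declare all pieces *live*.
> 2. While at least 32 pieces are live, for at most $64L$ rounds:
>    - Choose a live piece $P$ uniformly at random. Run Duel$(x,y,B/\eta^2)$ for each end $y$ of $P$.
>    - If a duel reports $y\succ x$, discard the pieces above $P$. If a duel reports $x\succ y$, discard the pieces below $P$.
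>    - If all these duels are *unsure*, consider each other live piece $Q$. Let $y\in P$ and $z\in Q$ be the ends that face each other. Estimate $p_{y,\{x,y,z\}}$ to accuracy $0.01$, and discard $Q$ if the estimate is below $0.47$.
> 3. If fewer than 32 pieces are live, run Try$(x,P,B)$ on the live pieces $P$ in turn.

**Lemma 7 (Performance of TI).** A pass uses $O(BL^2)$ comparisons. In a correlated model, if $S$ is valid and $B\ge36\psi_{k(x,S)}$, then the probability that the pass has no fault and yet fails to insert $x$ is at most $e^{-8L}$.

Lemma 6 protects the correct piece. For progress, consider two pieces that are nearly tied with $x$. If neither discards the other, then $x$ rarely beats both at once. Since $x$ beats each of them about half of the time, three pieces cannot be pairwise related in this way. This forces a random pivot to discard a constant fraction of the pieces with constant probability.

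> **Algorithm 5: Shuffled-Insertion-Ranking (SIR)**
>
> For trials $r=1,2,\dots$, with $L=\lceil K\log(2nr)\rceil$ for a large universal constant $K$:
>
> 1. Draw a uniformly random order of the items. Start $S$ with the first item and insert the rest by PI (version SIR-2) or by TI (version SIR-3).
> 2. Run Duel$(y,z,\infty)$ on all consecutive pairs of $S$, with $L+\lceil\log(1/\delta)\rceil$ in place of $L$. If every duel agrees with $S$, return $S$.
>
> Abandon the trial if either step is about to exceed $2^r$ comparisons.

**Theorem 8 (Performance of SIR).** Both versions are $\delta$-correct on all instances satisfying A1 and A2.

(a) Under MST, SIR-2 uses $O\big(H_\times\Lambda\log n+H\log(1/\delta)\big)$ pairwise comparisons in expectation.

(b) In every correlated model, SIR-3 uses $O\big(H_+\Lambda^2\log n+H\log(1/\delta)\big)$ comparisons in expectation, each of at most three items.

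**Remark.** By Theorems 1 and 3, the dependence on $\delta$ is optimal up to a constant factor. Triples only guide the search, and every returned ranking is certified by pairs. A misspecified model can therefore slow SIR down, but it does not affect the error guarantee.

**Corollary 9 (Pairs versus triples).** Fix $\delta$, either of the two families, and a profile with $c_{n-1}\ge16$. The minimax sample complexity with pairs is $\tilde\Theta(H_\times)$. If $H\ge n^2$, the minimax sample complexity with lists of at most $m$ items is $\tilde\Theta(H)$ for every $m\ge3$. For $c_k=16n^2/k$, pairs need $\Omega(n^3/\log n)$ comparisons, while SIR-3 uses $O(n^2\log^4n)$.

Since $H_\times\le nH$, this separation is the largest possible between the two minimax complexities, up to logarithmic factors.

## 5 Examples

Consider the profiles $c_k=16n^4k^{-a}$ with $0\le a\le3$, and a constant $\delta$. The table gives sample complexities in units of $c_1$, up to logarithmic factors. The entries are computed from the bounds and are not simulations.

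| Exponent | MNL, any list length [16] | Correlated, pairs: earlier upper bound [14, 16] | Correlated, pairs: tight | Correlated, triples: tight |
|---|---|---|---|---|
| $0\le a\le1$ | $n^{1-a}$ | $n$ | $n$ | $n^{1-a}$ |
| $1\le a\le2$ | $1$ | $n$ | $n^{2-a}$ | $1$ |
| $2\le a\le3$ | $1$ | $n$ | $1$ | $1$ |

In the first row, a pairwise learner gains nothing from the larger gaps. In the last row, correlation costs it nothing. In every row, triples recover the MNL rate.

## 6 Conclusion

We determined, up to logarithmic factors, the pairwise sample complexity of exact ranking under MST, nested logit and probit. We also showed that triples can reduce it by a factor of nearly $n$ in the two parametric families. We have not optimized the logarithmic factors or the constants. When $H_+$ is much larger than $H$, our bound for triples is shown to be tight only on the profiles of Theorem 3(b). The exact complexity in that range, and the value of longer lists there, remain open.

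# Supplementary material

## A Proofs

Let $N$ be the total number of comparisons, and let $N_x$ be the number that involve item $x$.

### A.1 Proof of Theorem 1

**Step 1: bottleneck instances.** Take a ranking and assign the indices $1,\dots,n-1$ bijectively to its adjacent pairs. To compare a list, find the least index $k$ lying between its highest and lowest members. With probability $1/2+g_k$, keep the members on the upper side of that pair, and otherwise keep those on the lower side. Repeat with independent coins until one item remains.

We call this a *bottleneck instance*. The cost of a pair is $c_k$, where $k$ is the least index between its items. Hence the instance satisfies MST and has the given profile.

**Step 2: the term $H\log(1/\delta)$, for lists of any length.** Let coin $l$ show heads with probability $1/2+g_l$. Compare a list by scanning its members in increasing numerical order, tossing coin $l$ at member $l$. The first member to get heads wins, and the last member wins without a toss if it is reached. This is a bottleneck instance with ranking $1\succ\dots\succ n$.

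Changing the bias of coin $l$ to $1/2-g_l$ gives another bottleneck instance. In it, item $l$ moves to the bottom, and the pair $(n,l)$ has index $l$.

We may assume that $\mathbb EN<\infty$ on all these instances. Let $T_l$ count the tosses of coin $l$ in the first instance, and let $\mathrm{kl}$ be the Bernoulli relative entropy. The change-of-measure inequality [13, Lemma 1] gives

$$\mathbb E[T_l]\;\mathrm{kl}(\tfrac12+g_l,\tfrac12-g_l)\ge\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}.$$

For $g_l\le1/4$, the divergence on the left is $2g_l\log\frac{1+2g_l}{1-2g_l}\le16g_l^2$. Given the past, a comparison uses at most two tosses in expectation. Therefore

$$\mathbb EN\ge\frac12\sum_l\mathbb ET_l\ge\frac H{32}\log\frac1{2.4\delta}=\Omega\Big(H\log\frac1\delta\Big).$$

**Step 3: hiding one item.**

**Lemma 10.** Let $I_1,\dots,I_b$, with $b\ge4$, be instances with distinct rankings that agree on all lists not containing $x$. Let $I_0$ be any comparison law that also agrees with them on those lists. Suppose that every allowed list $A\ni x$ satisfies

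$$\frac1b\sum_{v=1}^b\mathrm{KL}\big(I_0(A)\,\|\,I_v(A)\big)\le\beta,$$

where $I_v(A)$ is the law of the winner of $A$. Then an algorithm that is $1/4$-correct on $I_1,\dots,I_b$ has $\frac1b\sum_v\mathbb E_vN_x\ge1/(32\beta)$.

*Proof.* Put $t=1/(8\beta)$, and halt the algorithm just before $N_x$ would exceed $t$. Let $\mathbb P_v$ be the law of the resulting transcript under $I_v$. In the chain rule for $\mathrm{KL}(\mathbb P_0\|\mathbb P_v)$, the expected numbers of comparisons are taken under $\mathbb P_0$ and do not depend on $v$. Hence $\frac1b\sum_v\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le t\beta=1/8$.

Let $E_v$ be the event that the algorithm outputs the ranking of $I_v$ with $N_x\le t$. These events are disjoint. By the inequalities of Pinsker and Jensen,

$$\frac1b\sum_v\mathbb P_v(E_v)\le\frac1b+\sqrt{\frac1{16}}\le\frac12 .$$

The original algorithm succeeds with probability at least $3/4$. So $N_x>t$ with average probability at least $1/4$. ∎

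**Step 4: the hard distribution.** For $k\le6$ we have $k\phi_k\le6H$, and Step 2 suffices. Let $k\ge7$, and let $b=2^D$ be the largest power of two with $2b-1\le k$. Then $b\ge4$ and $b>k/4$.

Create $b$ ordered groups, each containing one fixed *anchor* item. Call the other items $x_b,\dots,x_{n-1}$, and put each of them in an independent, uniformly random group. Within a group, rank the anchor first and then the items $x_l$ in decreasing order of $l$. Give index $l$ to the adjacent pair whose lower item is $x_l$.

Regard the groups as the leaves of a complete binary tree whose internal nodes are numbered $1,\dots,b-1$ level by level from the root. Give the boundary between two consecutive groups the number of their lowest common ancestor. This defines a bottleneck instance.

For two items in different groups, the least index between them is the number of the lowest common ancestor of their groups. For two items in the same group, it is the subscript of the lower item. In particular, moving $x_l$ to another group changes no pairwise probability that does not involve $x_l$.

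**Step 5: information per comparison.** Fix $l\in\{b,\dots,2b-1\}$ and condition on the groups of all other items. Let $I_v$ be the instance with $x_l$ in group $v$. In $I_0$, let $x_l$ beat every opponent with probability $1/2$.

Fix an opponent $y$, and recall that $g_j^2\le j/\phi_k$ for $j\le k$. For each $s=0,\dots,D-1$, a fraction $2^{-s-1}$ of the groups have their lowest common ancestor with the group of $y$ at depth $s$. For these groups, $\Delta_{x_l,y}^2\le2^{s+1}/\phi_k$. For the group of $y$ itself, $\Delta_{x_l,y}^2\le2b/\phi_k$. The average of $\Delta_{x_l,y}^2$ over $v$ is therefore at most $(D+2)/\phi_k$.

For $\Delta\le1/4$, we have $\mathrm{kl}(\frac12,\frac12\pm\Delta)=-\frac12\log(1-4\Delta^2)\le3\Delta^2$. So Lemma 10 applies with $\beta=3(D+2)/\phi_k$. Each comparison involves two items, and summing over the $b$ values of $l$ gives

$$\mathbb EN\ge\frac b2\cdot\frac{\phi_k}{96(D+2)}=\Omega\Big(\frac{k\phi_k}{\log(2k)}\Big)$$

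under the hard distribution. Together with Step 2, this proves (2). The last claim of the theorem follows from $H_\times\le(1+\log n)\max_kk\phi_k$. ∎

### A.2 Proof of Theorem 2

**Step 1: lower bounds pass to limits.** Suppose that a sequence of instances converges entrywise to $I$, and that all of them have the same ranking as $I$. Suppose that an algorithm is $\delta$-correct with $\mathbb EN\le T$ along the sequence.

The probability of an event determined by the first $t$ comparisons is continuous in the comparison probabilities. Under $I$, we therefore have $\mathbb E\min\{N,t\}\le T$, and the probability of a wrong output by time $t$ is at most $\delta$. Letting $t\to\infty$ shows that the algorithm is $\delta$-correct on $I$, with $\mathbb EN\le T$.

**Step 2: bottleneck instances are limits.** Fix a bottleneck instance. Let $\theta_k=F^{-1}(1/2+g_k)$ and $\zeta\in(0,1)$. Let the utilities of the adjacent pair with index $k$ differ by $\zeta^k\theta_k$.

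For probit, let the noise terms of this pair differ by $\zeta^kZ_k$, where the $Z_k$ are independent standard normals. Its gap is exactly $g_k$. For $i\succ j$, the difference $U_i-U_j$ is the sum of $\zeta^k(\theta_k+Z_k)$ over the indices between $i$ and $j$. Almost surely, for all small $\zeta$, this sum has the sign of its term of least index. These signs are independent, and the $k$-th is positive with probability $1/2+g_k$. So the winner law of every list converges to the bottleneck law as $\zeta\to0$.

For nested logit, split the ranking at its least index, and recurse on both sides. Give the node that splits at index $k$ the parameter $\zeta^k$. The parameters decrease away from the root, and the adjacent gaps are exactly $g_k$. At the node with index $k$, the value $V_w$ of a child is within $O_n(\zeta^{k+1})$ of the utility of every leaf below $w$. If the list meets both sides, the upper side is therefore chosen with probability tending to $F(\theta_k)=1/2+g_k$. The limit is again the bottleneck law.

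The proof of Theorem 1 uses only bottleneck instances, so Step 1 transfers (2) to both families. ∎

### A.3 Proof of Theorem 3

Part (a) follows from Step 2 of Section A.1 and from Section A.2, both of which allow lists of any length.

For part (b), take $b-1$ gaps equal to $F(b^{-3/2})-1/2$ and $n-b$ gaps equal to $1/4$. The corresponding costs are $\Theta(b^3)$ and $16$. Thus $H=\Theta(n)$. Also $\psi_k=\Theta(b)$ for $k\ge b$, so $H_+=\Theta(nb)$.

Create $b$ ordered groups with one anchor each, and put the other items in independent uniform groups. Rank each group in numerical order. Make the groups the children of a root with parameter $1$. Inside a group, the $s$-th node has parameter $\zeta^s$ and separates the $s$-th member from the later members. The utility drops by $\zeta^sF^{-1}(3/4)$ from the $s$-th member to the next, and by $b^{-3/2}$ across each boundary between groups. This nested logit instance has the stated profile.

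By Step 1 of Section A.2, we may pass to the limit $\zeta\to0$. There, a comparison first chooses a group $v$ that meets the list, with probability proportional to $\exp(-vb^{-3/2})$. It then scans the listed members of that group. Each wins with probability $3/4$ when reached, except that the last wins with certainty. Moving a non-anchor item $x$ does not affect lists without $x$.

Condition on the groups of the other items. Let $I_v$ put $x$ in group $v$, and let $I_0$ put $x$ alone in an extra group of weight $1$. Consider a list $A\ni x$ with $|A|\le3$. All group weights lie in $[\exp(-b^{-1/2}),1]$, so all winning probabilities are bounded below by a universal constant. Hence $\mathrm{KL}(I_0(A)\|I_v(A))=O(1)$ for every $v$.

For all but at most two values of $v$, group $v$ contains no other member of $A$. For these values, the winning probabilities under $I_0$ and $I_v$ differ by $O(b^{-1/2})$. Bounding the relative entropy by the $\chi^2$-divergence gives $O(1/b)$.

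So Lemma 10 applies with $\beta=O(1/b)$. Summing over the $n-b$ non-anchor items and dividing by three gives $\mathbb EN=\Omega(nb)$. ∎

### A.4 Proof of Lemma 4

The sample sizes grow geometrically, which gives the bound $O(CL)$. Suppose the estimates are accurate. If Duel returns a winner at accuracy $\epsilon$, then that winner is correct and $\Delta_{x,y}\ge\epsilon$. So the label is at least $c(x,y)$.

The stopping condition holds at the first $\epsilon\le\Delta_{x,y}/3$, and this $\epsilon$ exceeds $\Delta_{x,y}/6$. Hence Duel never goes beyond $\epsilon^{-2}=36c(x,y)$. This bounds the label and the number of comparisons. It also shows that a winner is returned when $c(x,y)\le C$. ∎

### A.5 Proof of Lemma 5

A pass makes at most $j$ calls to Try, each using $O(LB/j)$ comparisons. This gives the first claim.

Let $k=k(x,S)$. We record two consequences of (1).

**(i)** For every $j\le n-1$, at most $j-1$ labels exceed $36c_j$. Indeed, a consecutive pair of $S$ with such a label has cost above $c_j$, so it spans an adjacent pair with index below $j$. Different consecutive pairs span disjoint sets of adjacent pairs.

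**(ii)** The cost between $x$ and each of its neighbors is at most $c_k$. If there are two neighbors, the cost between them is also at most $c_k$.

Let $j^*\le k$ attain $\phi_k$, and suppose that $B\ge36j^*c_{j^*}$. By (i) and the convention $\hat c_{|S|}=1$, the number $\min\{j^*,|S|\}$ satisfies the condition in step 1 of PI. So PI selects some $j\le j^*$. Consequently $B/j\ge\hat c_j$ and $B/j\ge c_{j^*}\ge c_k$.

Let $P$ be a piece that contains a neighbor of $x$. In the sorted list $P\cup\{x\}$, every consecutive pair has cost at most $\max\{\hat c_j,c_k\}\le B/j$. By (1), $c(x,y)\le B/j$ for all $y\in P$. Without faults, Search on $P$ returns the true slot, and the duels confirm it by Lemma 4. Thus $x$ is inserted by this call, unless an earlier call has already inserted it. ∎

### A.6 Proof of Lemma 6

Put $G=F-1/2$ and $t_{i,j}=|u_i-u_j|/d_{i,j}$, so that $\Delta_{i,j}=G(t_{i,j})$. For both choices of $F$, the function $G$ is increasing and concave on $[0,\infty)$, with $G(0)=0$ and $G(1)>1/6$. The density of $F$ is at most $1/2$, and its first absolute moment is at most $2$.

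By concavity, $G(\eta t_{x,z})\ge\eta G(t_{x,z})\ge G(t_{x,y})$, so $t_{x,y}\le\eta t_{x,z}$. Since $z$ is ranked between $x$ and $y$, we have $|u_x-u_z|\le|u_x-u_y|$. These two inequalities give $d_{x,z}\le\eta d_{x,y}$.

Also $G(t_{x,y})\le\eta/2\le3\eta G(1)\le G(3\eta)$, so $t_{x,y}\le3\eta$. It follows that

$$\mathbb E|U_x-U_z|\le|u_x-u_y|+2d_{x,z}\le5\eta\,d_{x,y}.$$

If $U_y$ lies between $U_x$ and $U_z$, then $|U_x-U_y|\le|U_x-U_z|$. By the density bound and Markov's inequality, for any $s>0$ this has probability at most

$$\mathbb P\big(|U_x-U_y|\le s\,d_{x,y}\big)+\mathbb P\big(|U_x-U_z|>s\,d_{x,y}\big)\le s+\frac{5\eta}s .$$

Taking $s=1/200$ completes the proof. ∎

### A.7 Proof of Lemma 7

A round has at most two duels, each using $O(BL)$ comparisons, and at most $B$ triple estimates, each using $O(L)$. There are at most $64L$ rounds, followed by fewer than 32 calls to Try. This gives the bound $O(BL^2)$.

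Let $k=k(x,S)$, let $j^*\le k$ attain $\psi_k$, and suppose that $B\ge36(j^*+c_{j^*})$. In Steps 1–4 we assume that no fault occurs.

**Step 1: the correct piece.** By fact (i) of Section A.5, there are at most $j^*\le B$ pieces. By fact (ii), a label between the two neighbors of $x$ is at most $36c_k\le B$, so it is not cut. Hence a single piece $P^*$ contains all neighbors of $x$.

By (1), every pair within a piece has gap at least $B^{-1/2}$, and so does every pair within $P^*\cup\{x\}$. In particular, Try$(x,P^*,B)$ inserts $x$ if it is called.

Call a piece *silent* if each of its ends $y$ satisfies $\Delta_{x,y}<\eta B^{-1/2}$. The piece $P^*$ is not silent, so a silent piece lies entirely on one side of $x$. By Lemma 4, triple tests are made only when the pivot piece is silent.

**Step 2: $P^*$ is never discarded.** A correct duel cannot discard the piece that contains the neighbors of $x$. Consider a triple test of $P^*$ with a silent pivot $P$, and let $y\in P$ and $z\in P^*$ be the facing ends. The piece $P^*$ contains the neighbor of $x$ on the side of $P$, so $z$ is ranked between $x$ and $y$. Moreover, $\Delta_{x,y}<\eta B^{-1/2}\le\eta\Delta_{x,z}$. Lemma 6 gives

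$$p_{y,\{x,y,z\}}\ge p_{y,x}-0.01\ge0.48 .$$

The estimate is therefore at least $0.47$, and $P^*$ stays live.

**Step 3: a triangle-free graph.** For distinct pieces $P,Q$ with facing ends $y\in P$ and $z\in Q$, say that $P$ *rejects* $Q$ if $p_{y,\{x,y,z\}}<0.46$. In that case, a triple test with pivot $P$ discards $Q$. Join two silent pieces by an edge if neither rejects the other. We claim that this graph has no triangle.

For a silent piece $P$, let $E_P$ be the event that $U_x$ exceeds the values $U_y$ at both ends of $P$. All these events refer to one draw of the full noise vector. We first show that

$$\mathbb P(E_P)\ge0.48. \tag{3}$$

This is clear if $P$ has one item. Otherwise, let $y$ be the end nearer to $x$ in the ranking, and let $y'$ be the other end. Then $y$ is ranked between $y'$ and $x$, and $\Delta_{y',x}<\eta B^{-1/2}\le\eta\Delta_{y',y}$. By Lemma 6, $U_x$ lies between $U_{y'}$ and $U_y$ with probability at most $0.01$. Since $p_{x,y'}\ge0.49$, inequality (3) follows.

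If $P$ and $Q$ are joined, then each of their facing ends wins the triple with probability at least $0.46$. So $x$ wins it with probability at most $0.08$, and $\mathbb P(E_P\cap E_Q)\le0.08$. A triangle $P,Q,R$ would give

$$\mathbb P(E_P\cup E_Q\cup E_R)\ge3(0.48)-3(0.08)>1,$$

which is impossible.

**Step 4: half of the pivots make progress.** Suppose that $M\ge32$ pieces are live. Let $W$ be the set of silent live pieces that reject fewer than $M/16$ live pieces, and put $w=|W|$.

By Mantel's theorem, a triangle-free graph on $W$ has at most $w^2/4$ edges. So at least $w(w-2)/4$ pairs in $W$ are not joined, and each such pair accounts for a rejection by a member of $W$. Hence $w(w-2)/4\le wM/16$, which gives $w\le M/4+2$.

At most $M/8+2$ live pieces have fewer than $M/16$ live pieces on one of their sides. Call a live piece *good* if it is neither one of these nor in $W$. At most $3M/8+4\le M/2$ live pieces are not good.

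A good pivot discards at least $M/16$ pieces. If a duel returns a winner, a whole side is discarded. Otherwise the pivot is silent and outside $W$, and every piece it rejects is discarded.

**Step 5: the number of rounds.** Since $n(15/16)^{16L}\le1$, a loop without faults ends after at most $16L$ good pivots. Count a round as good also if a fault has already occurred or the loop has already ended. Then each of the $64L$ rounds is good with conditional probability at least $1/2$.

By the Azuma–Hoeffding inequality, fewer than $16L$ rounds are good with probability at most $e^{-8L}$. Outside this event, a pass without faults reaches step 3 of TI with fewer than 32 live pieces. One of them is $P^*$, so the pass inserts $x$. ∎

### A.8 Proof of Theorem 8

**Wrong outputs.** In step 2 of trial $r$, each duel completes at most $r$ estimates, because the $s$-th estimate takes at least $4^s$ comparisons. For $K\ge2$, the probability that some estimate in this step is inaccurate is at most

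$$2nr\,\delta\,e^{-2L}\le\frac{\delta}{16r^2}.$$

A wrong ranking has a consecutive pair in the wrong order, and an accurate duel does not confirm that pair. Summing over $r$ bounds the probability of a wrong output by $\delta$. This uses only A1 and A2.

**The random order.** Let $f_k=\phi_k$ and $q=1$ for SIR-2, and let $f_k=\psi_k$ and $q=2$ for SIR-3. In both cases $f_k$ is nonincreasing and $c_k\le f_k\le2c_1$. Write $H_f=\sum_kf_k$.

Let $x_m$ be the $m$-th item of the random order, and let $S_m$ be the first $m$ items in their true order. Define

$$Y=\sum_{m=2}^nf_{k(x_m,S_{m-1})},$$

which depends only on the random order.

For each consecutive pair $e$ of $S_m$, let $k(e)$ be the least index that it spans. These indices are distinct. Given $S_m$, the item $x_m$ is uniform in $S_m$, so it belongs to a given pair $e$ with probability $2/m$. Also, $k(x_m,S_{m-1})=k(e)$ for some pair $e$ containing $x_m$. Therefore

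$$\mathbb EY\le\sum_{m=2}^n\frac2m\,H_f\le2H_f\log n .$$

By Markov's inequality, $Y\le16H_f\log n$ with probability at least $7/8$.

**One trial.** Suppose that $2^r\ge144c_1$. Say that step 1 *goes wrong* if a fault occurs, or if a pass with $B\ge36f_{k(x,S)}$ fails to insert $x$.

Until this happens, the list is valid, each insertion has at most $r+1$ passes, and each duel has $O(r)$ estimates. So up to that time there are $O(n^2r^2L)$ estimates, searches and passes. By Hoeffding's inequality, the guarantee of Search, and Lemmas 5 and 7, each is the first cause of going wrong with conditional probability at most $2e^{-L}$. For a large enough universal $K$, step 1 goes wrong with probability at most $1/16$.

If it does not go wrong, summing the geometrically growing costs of the passes shows that step 1 needs $O(YL^q)$ comparisons. If the estimates in step 2 are also accurate, Lemma 4 shows that step 2 confirms the true ranking with $O(H(L+\log(1/\delta)))$ comparisons.

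Hence there is a universal constant $K'$ such that trial $r$ returns with probability at least $1-\frac18-\frac1{16}-\frac1{16}=\frac34$ whenever

$$2^r\ge K'\Big(H_f\log n\,\log^q(2nr)+H\log\frac1\delta\Big). \tag{4}$$

**Sample complexity.** Since $H_f\le2nc_1$, condition (4) holds for all $r\ge r_0$, for some $r_0$ with

$$2^{r_0}=O\big(H_f\Lambda^q\log n+H\log(1/\delta)\big).$$

Trial $r$ uses at most $2^{r+1}$ comparisons. For $r\ge r_0$, it is reached with probability at most $4^{-(r-r_0)}$. Thus $\mathbb EN=O(2^{r_0})$, which proves (a) and (b).

**Termination under A1 and A2 alone.** Let $c_{\max}=\max_{i\ne j}c(i,j)$. On a valid list, a pass with $B\ge36c_{\max}$ has a single piece, and it inserts $x$ unless a fault occurs. The analysis of one trial therefore applies with $c_{\max}$ in place of $c_1$ and of every $f_k$. All sufficiently late trials return with probability at least $3/4$, so SIR stops almost surely. Together with the bound on wrong outputs, this proves $\delta$-correctness. ∎

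### A.9 Proof of Corollary 9

The pairwise claim follows from Theorems 2 and 8(a), since correlated models satisfy MST. If $H\ge n^2$, then $H_+\le2H$, and the listwise claim follows from Theorems 3(a) and 8(b).

For $c_k=16n^2/k$, we have $\phi_k=16n^2$ for every $k$. Taking $k=n-1$ in (2) gives the lower bound $\Omega(n^3/\log n)$. For the same profile, $H_+=O(n^2\log n)$ and $\Lambda=O(\log n)$, so Theorem 8(b) gives $O(n^2\log^4n)$. ∎
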